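# A Sharp Representer Theorem for Gaussian Kernel Learning under a Continuum of Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study regularized learning from $T$ samples in a Gaussian reproducing kernel Hilbert space (RKHS), when the function must stay above an obstacle at every point of a window that is $L$ bandwidths long. The Representer Theorem does not cover this continuum of constraints. We show that the exact solution is nevertheless a finite kernel expansion, whose model order is bounded independently of the loss, the labels, the regularizer and the norm of the solution. For a flat obstacle, the worst-case model order is $\Theta(1+T+(T+1)^{1/3}L^{4/3})$. When $T+1=o(L^2)$, it is asymptotic to $\frac{3}{8\pi}(3\pi\tau_T)^{1/3}L^{4/3}$ for every slowly varying obstacle, where $\tau_T=T+1$ for even $T$ and $\tau_T=T(T+2)/(T+1)$ for odd $T$. Kernel ridge regression attains this value. Both bounds follow from a maximum principle for generalized Gaussian quadratures. No bound of this kind exists for two-sided constraints or for planar inputs.**

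## I. Introduction

Kernel methods are tractable because a problem posed in a function space has a solution with at most $T$ kernel terms, one per sample [2], [3]. Koppel, Zhang, Zhu and Başar [1] identify the failure of this Representer Theorem as a barrier to learning under constraints. They recover it for constraints that are averages over the training set, and they control the number of terms, or *model order*, by compression. Their motivating problem of obstacle avoidance has a different form, since a trajectory must be safe at all times. They therefore relax it to a chance constraint, and then to an expectation.

Other treatments of pointwise constraints also change the problem, by tightening the constraint on a finite covering [5] or by changing the function class [6]. Abstract representer theorems [4] count linear measurements, and give no finite bound when there is a continuum of them. We ask about the unrelaxed problem: *how many kernel terms does exact safety require?*

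We answer this for the setting of a trajectory, namely a scalar input, the Gaussian kernel and a one-sided obstacle. Suppose the window is $L$ bandwidths long, $T+1=o(L^2)$, and the obstacle varies slowly. Then the largest possible model order is

$$(1+o(1))\,\frac{3}{8\pi}(3\pi\tau_T)^{1/3}L^{4/3},\qquad 
\tau_T=\begin{cases}T+1,&T\text{ even},\\[2pt] \dfrac{T(T+2)}{T+1},&T\text{ odd}.\end{cases}\tag{1}$$

The costs of the data and of the constraint therefore multiply. Two samples can raise the number of contacts with the obstacle by 44%, however long the window is.

The closest earlier work concerns problems without data. Finiteness of the support by analyticity goes back to Smith's study of the amplitude-constrained Gaussian channel [7], and appears for minimum-energy measures in [8]. Counting complex zeros gives support bounds that are quadratic in the length of the interval [9], [10]. For the channel with amplitude $A$, Abbott and Machta [11] derived the order $A^{4/3}$ heuristically, using a comb of slowly varying density. A lower bound of this order is proved in [12], and asymptotic counts are obtained in [13]–[15].

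For $T=0$ and $L=\sqrt2A$, formula (1) gives the channel constant $\frac{3}{4\pi}(3\pi/2)^{1/3}$ of [15]. We claim neither that constant nor the exponent $4/3$ as new. Our contribution is the representer theorem with data: a bound uniform over all losses and labels, and its exact dependence on $T$. The difficulty is that the data enter with signed coefficients of arbitrary size, so growth estimates for the solution give no uniform bound.

Our proof uses only the order of points on the line. Its main tool is a maximum principle related to Markov's monotonicity theorem for Gaussian nodes [18], which we apply by sliding a barrier, as in elliptic equations [19].

Section II formulates the problem and proves finiteness. Section III develops the comparison method, and Section IV determines the model order. Section V marks the limits of the result, and Section VI concludes.

## II. Learning with Kernels under Pointwise Constraints

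We measure length in bandwidths. Let $\phi(x)=(2\pi)^{-1/2}e^{-x^2/2}$, and let $\mathcal H$ be the RKHS on $\mathbb R$ with kernel $\phi(x-y)$. Given inputs $t_1,\dots,t_T$, write $f(\mathbf t)=(f(t_1),\dots,f(t_T))$. For a compact interval $K$ and an obstacle $h$, consider

$$\begin{aligned}f^*=\operatorname*{argmin}_{f\in\mathcal H}\ \ &Q_0(f(\mathbf t))+\tfrac\lambda2\|f\|_{\mathcal H}^2\\ \text{s.t.}\ \ &Q_i(f(\mathbf t))\le0\quad(1\le i\le I),\\ &f(x)\ge h(x)\quad\text{for all }x\in K.\end{aligned}\tag{2}$$

Without its last line, (2) contains the empirical problem of [1] for this kernel.

**Assumption 1.** *The functions $Q_i:\mathbb R^T\to\mathbb R$ are convex, $\lambda>0$, and some $f\in\mathcal H$ satisfies all constraints strictly.*

**Assumption 2.** *The obstacle is $h=\phi*q$, where $q>0$ and $\log q$ is $a$-Lipschitz on $\mathbb R$.*

By Assumption 1, $f^*$ exists and is unique.

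**Example 1.** *Regression with a guaranteed floor:* Take $Q_0=\frac1T\sum_i(f(t_i)-v_i)^2$, $I=0$, and a positive constant $h$. This is kernel ridge regression with a lower bound on the whole window, and $a=0$.

**Example 2.** *Collision-free motion planning:* A trajectory on $[0,1]$, with bandwidth $\sigma$, must track $T$ waypoints and stay above a terrain profile. After rescaling, $L=1/\sigma$. If the profile is the kernel smoothing of a fixed positive function with Lipschitz logarithm, then $a=O(1/L)$.

### A. A Finite Representer Theorem

**Theorem 1.** *Under Assumptions 1 and 2, the contact set $\{x\in K:f^*(x)=h(x)\}$ is finite. Moreover, $f^*=\phi*\omega$, where $\omega$ is the sum of a signed measure on $\{t_1,\dots,t_T\}$ and a nonnegative measure on the contact set.*

*Proof:* Apply the Lagrange multiplier theorem [21, Sec. 8.3] with constraint space $\mathbb R^I\times C(K)$. It gives numbers $\alpha_i\ge0$ and a finite measure $\mu\ge0$ on the contact set such that $f^*$ minimizes
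$$\Big(Q_0+\sum_i\alpha_iQ_i\Big)(f(\mathbf t))-\int f\,d\mu+\tfrac\lambda2\|f\|_{\mathcal H}^2 .$$
Stationarity gives the stated form of $f^*$.

Since $\omega$ has compact support, $f^*$ has Gaussian decay, whereas $h(x)\ge ce^{-a|x|}$. The real-analytic function $f^*-h$ is therefore negative for large $|x|$. It is not identically zero, so it has finitely many zeros in $K$. ∎

The measure $\omega$ is determined by $f^*$, and its number of atoms is the *model order*. Let $M^*(T,L,h)$ be the supremum of the model order over all problems (2) with obstacle $h$, at most $T$ inputs, and $|K|\le L$. Theorem 1 alone does not show that this supremum is finite.

## III. Comparison Method for Kernel Quadratures

At an interior contact point, $f^*-h$ has a double zero. Thus $\omega$ is a quadrature rule for $q\,dy$ that is exact on a space generated by its own nodes. We first study nodes and zeros separately.

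### A. Gaussian Pairs

For a list $X=(x_1\le\dots\le x_d)$, let $E_X$ be the span of the functions $\phi^{(i)}(\cdot-x)$, where $x\in X$ and $i$ is less than the multiplicity of $x$. Equivalently, it is spanned by the functions $\phi(y)y^ie^{xy}$. Divided differences give a basis that depends smoothly on $X$. We use two classical forms of Descartes' rule [16], [17]. Zeros are real and counted with multiplicity.

**(Z1)** A nonzero element of $E_X$ has at most $d-1$ zeros.

**(Z2)** Let $\nu\ne0$ be a signed measure of at most exponential growth. If $\mathbb R$ splits into $s+1$ intervals, singletons allowed, on each of which $\nu$ has one sign, then $\phi*\nu$ has at most $s$ zeros.

A *reference measure* $\rho$ is $q\,dy$, with $\log q$ Lipschitz, plus finitely many positive atoms. Let $Y=(y_1<\dots<y_n)$, and let $X$ have $2n$ entries. We call $(Y,X)$ a *Gaussian pair of size $n$* for $\rho$ if $\phi*(\mu-\rho)$ vanishes on $X$, with multiplicity, for some positive measure $\mu$ with support $Y$. Equivalently,
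$$\int g\,d\mu=\int g\,d\rho\qquad(g\in E_X).\tag{3}$$

**Lemma 1.** *For every reference measure and every list $X$ with $2n$ entries, there is exactly one such $\mu$. Its nodes depend continuously on $X$.*

*Proof:* If all entries of $X$ coincide, existence is classical Gauss quadrature. Otherwise, divide $E_X$ by the Euclidean norm of the vector of basis functions $\phi(y)y^ie^{xy}$, and multiply $\rho$ by that norm. The quotients extend continuously to $[-\infty,\infty]$. Vanishing at an endpoint removes the basis function that dominates there, and these two basis functions are different. By (Z1), we obtain a Chebyshev space on a compact interval.

The Markov–Krein theorem [16, Ch. II] states that, for a $2n$-dimensional Chebyshev space and a finite positive measure of full support, there is an exact positive rule with $n$ interior nodes. This proves existence.

The difference of two such rules has at most $2n-1$ sign changes, so (Z2) gives uniqueness. The Jacobian of (3) in the weights and nodes is nonsingular, because no nonzero $g\in E_X$ has $n$ double zeros. The implicit function theorem gives continuity. ∎

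**Lemma 2.** *Let $(Y,X)$ be a Gaussian pair of size $n$ for $\rho$. Let $\omega$ be a finitely supported signed measure such that $\phi*(\omega-\rho)$ vanishes on $X$. Then, for every $j$,*
$$\#\{\text{positive atoms of }\omega\le y_j\}+\#\{\text{negative atoms of }\omega> y_j\}\ge j,\tag{4}$$
$$\#\{\text{positive atoms of }\omega\ge y_j\}+\#\{\text{negative atoms of }\omega< y_j\}\ge n-j+1.\tag{5}$$

*Proof:* The case $\omega=\mu$ is clear. Otherwise, $\omega-\mu$ has at least $2n$ sign changes by (Z2). Let $P$ and $r$ be the two counts in (4). At most $2P$ changes occur between atoms in $(-\infty,y_j]$, and at most $2(n-j+r)$ between atoms in $(y_j,\infty)$. At most one further change joins the two parts. Hence $2n\le2P+2(n-j+r)+1$, which gives (4). Reflection gives (5). ∎

### B. A Maximum Principle

**Lemma 3.** *Let $X$ and $\tilde X$ have $d$ and $\tilde d\le d$ entries. Let nonzero functions $g\in E_X$ and $\tilde g\in E_{\tilde X}$ have zeros $z_1<\dots<z_{d-1}$ and $\tilde z_1<\dots<\tilde z_{\tilde d-1}$. Suppose that $x_k\le\tilde x_k$ for $k\le\tilde d$, that $z_l\le\tilde z_l$ for $l<\tilde d$, and that $z_i=\tilde z_i$ for some $i$. Then $|\tilde g/g|$ is nondecreasing on $(\tilde z_{i-1},z_{i+1})$, where $\tilde z_0=-\infty$ and $z_d=\infty$.*

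*Proof:* By (Z1), such a function is determined up to a constant by its list and its zeros, and the zeros are simple. We pass from $g$ to $\tilde g$ in elementary steps $g_0\to g_1$, and examine $R=g_1/g_0$. In each step below, (Z1) allows $g_1-cg_0$ at most one zero beyond those shared by $g_0$ and $g_1$. So $R$ takes each value at most once.

First, delete the largest entry of the list together with the largest zero $z_l$, and repeat until $\tilde d$ entries remain. Here $R$ has a pole at $z_l$ and no zero, so $|R|$ increases on $(-\infty,z_l)$. In these steps $l>i$.

Second, move each zero $z_l\ne\tilde z_l$ to $\tilde z_l$, starting with the largest. Now $R$ has a pole at $z_l$ and a zero at $\tilde z_l$. So $|R|$ increases on $(-\infty,z_l)$ and on $(\tilde z_l,\infty)$. One of these contains the stated interval, since $l\ne i$.

Third, move each $x_k\neq\tilde x_k$ to $\tilde x_k$, starting with the largest. By continuity we may assume that both lists have distinct entries. Normalize $g_0$ and $g_1$ to be positive near $+\infty$, so that $R>0$ everywhere. By (Z2), the coefficients of $g_1$ alternate, and the one at $\tilde x_k$ has sign $(-1)^{\tilde d-k}$.

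For $c$ in the range of $R$, the function $g_1-cg_0$ has $\tilde d$ zeros, so its $\tilde d+1$ coefficients also alternate. Its coefficient at $\tilde x_k$ is that of $g_1$, and $\tilde d-k$ entries lie above $\tilde x_k$. Its last coefficient is therefore positive. Thus $R>c$ near $+\infty$, and $R$ increases.

Multiplying the ratios proves the claim. ∎

The next lemma says that nodes are displaced no further than zeros. It assumes nothing about the reference measure beyond a given node, which lets us ignore arbitrarily large data coefficients there.

**Lemma 4.** *Let $(Y,X)$ be a Gaussian pair of size $n$ for $\rho$, and let $(\tilde Y,\tilde X)$ be one of size $\tilde n\le n$ for $\tilde q\,dy$. Suppose that $\rho=q\,dy$ on $(-\infty,y_{\tilde n+1})$, where $y_{n+1}=\infty$. If the Lipschitz constants of $\log q$ and $\log\tilde q$ sum to at most $a$, then*
$$\max_{j\le\tilde n}\,(y_j-\tilde y_j)\le\max_{k\le2\tilde n}\,(x_k-\tilde x_k)+a.\tag{6}$$

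*Proof:* Translate the second pair, with its density, so that the left side of (6) is zero. Choose $j$ with $y_j=\tilde y_j$. If (6) fails, there is $\gamma>a$ with $x_k+\gamma\le\tilde x_k$ for all $k\le2\tilde n$.

List the nodes other than $y_j$ as $b_1<\dots<b_{n-1}$, and put $b_0=-\infty$ and $b_n=\infty$. Choose a nonzero $g\in E_X$ that vanishes at all $n$ nodes and has zero $\rho$-integral over $(b_{i-1},b_i)$ for each $i\ne j$. This imposes only $2n-1$ linear conditions. By (3), the integral over $(b_{j-1},b_j)$ vanishes too.

Each interval $(b_{i-1},b_i)$ thus contains a zero $\zeta_i$ of $g$, with $\zeta_j=y_j$. By (Z1), the $b_i$ and $\zeta_i$ are all the zeros, and they are simple. Construct $\tilde g,\tilde b_i,\tilde\zeta_i$ in the same way, with the same $j$.

Translate the second system again, by $\max_{i\le\tilde n}(\zeta_i-\tilde\zeta_i)$. This is nonnegative because $\zeta_j=\tilde\zeta_j$. Afterwards we still have $x_k+\gamma\le\tilde x_k$. Each zero of $\tilde g$ is now at least the corresponding zero of $g$, and $\zeta_i=\tilde\zeta_i=:\zeta$ for some $i\le\tilde n$.

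Apply Lemma 3 to $e^{\gamma y}g\in E_{X+\gamma}$ and $\tilde g$. Since $\gamma>a$, the ratio $|\tilde g|\tilde q/(|g|q)$ is strictly increasing on $(\tilde b_{i-1},b_i)$. Scale $\tilde g$ so that this ratio equals one at $\zeta$. As $b_i\le y_{\tilde n+1}$, we have $\rho=q\,dy$ on $(b_{i-1},b_i)$. Hence
$$\int_{\tilde b_{i-1}}^{\zeta}|\tilde g|\tilde q<\int_{b_{i-1}}^{\zeta}|g|q=\int_{\zeta}^{b_i}|g|q<\int_{\zeta}^{\tilde b_i}|\tilde g|\tilde q .$$
The outer integrals are equal by the construction of $\tilde g$, a contradiction. ∎

## IV. Model Order Analysis

Asymptotic statements below refer to sequences of parameters. We pass to subsequences freely, since it is enough to prove each claim along some subsequence of every subsequence. Put
$$c_0=\frac{3}{8\pi}(6\pi)^{1/3},\qquad J_m(k)=\Big\lfloor \frac k2\Big\rfloor+\frac{m+1}2\quad(m\text{ odd}).$$
If $T_1$ data nodes precede the contact points, the $k$th zero sits at node $J_m(k)$, where $m=2T_1+1$. We need explicit Gaussian pairs whose zeros lie just to one side of that position.

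### A. Barriers

A *profile* is a real polynomial $F$ that is positive on $(0,1)$ and has simple zeros at $0$ and $1$. Any smooth function with these properties is a $C^1$ limit of profiles: approximate its quotient by $s(1-s)$.

**Lemma 5.** *Fix a profile $F$ and $\varepsilon\in(0,1)$. Let $m\ge1$ be odd, with $m=o(\Lambda^2)$, and let $0\le a=o(m^{2/3}\Lambda^{-1/3})$. Define*
$$\xi(x)=\xi_0F(x/\Lambda),\qquad\theta(x)=\int_0^x\xi ,$$
*where $\xi_0\sim(6\pi m\Lambda)^{1/3}$ is chosen so that $n=\theta(\Lambda)/2\pi$ is an integer. Thus*
$$n\sim c_0m^{1/3}\Lambda^{4/3}\cdot\tfrac43\int_0^1F.\tag{7}$$
*Eventually there is a Gaussian pair $(Y,X)$ of size $n$ for Lebesgue measure, contained in $(0,\Lambda)$, with*
$$\theta(y_j)=(2j-1)\pi,\qquad\theta(x_k)=\pi k+O(m),\tag{8}$$
*such that, whenever $J=J_m(k)\le n$:*

*(i) if $(F^3)'(x_k/\Lambda)\ge1+\varepsilon$, then $x_k>y_J+a$;*

*(ii) if $(F^3)'(x_k/\Lambda)\le1-\varepsilon$, then $x_k<y_J-a$.*

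*Proof:* We may assume that $m$ is constant or tends to infinity. Set $\vartheta=\cos\varepsilon$ in the first case and $\vartheta=0$ in the second. Define $y_j$ by (8), and put
$$w_j=\frac{2\pi}{\xi(y_j)},\qquad u(x)=\sum_{j=1}^nw_j\big(1+2\vartheta e^{-\xi(y_j)^2/2}\big)\phi(x-y_j)-1 .$$
We must find $2n$ zeros of $u$ and locate them. Constants in this proof may depend on $F$.

*Step 1: Preliminary bounds.* Let $\beta=\xi_0/\Lambda$. Then $\beta\to0$ and $\beta\xi_0^2\sim6\pi m$. Within complex distance $\Lambda$ of $[0,\Lambda]$, we have $\xi'=O(\beta)$ and $\xi''=O(\beta/\Lambda)$. On $[0,\Lambda]$, we have $\xi(x)\asymp\beta\min(x,\Lambda-x)$.

Call the points of $[0,\Lambda]$ with $\theta\in2\pi\mathbb Z$ *midpoints*. Since $\pi\le\theta(y_j)\le\theta(\Lambda)-\pi$, we have $\xi(y_j)^2\ge c\beta$. Also $d(\xi^2)/d\theta=O(\beta)$. Hence $\xi\le C\xi(y_j)$ between the two midpoints adjacent to $y_j$, and both are at distance at least $cw_j$ from $y_j$. For every midpoint $e$ and every $R>0$, it follows that
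$$\sum_{|y_j-e|\le R}w_j\le CR.\tag{9}$$

*Step 2: Points where $\xi$ stays bounded.* We claim that eventually $u(x)>0$ if $x$ is within $o(1)$ of a node, and $u(x)<0$ if $x$ is within $o(1)$ of a midpoint.

Suppose first that $\xi(x)\to0$. Near a node, the weight tends to infinity. Near a midpoint, the distance to the nodes tends to infinity, and $u(x)\to-1$ by (9).

Suppose next that $\xi(x)\to\xi_\infty>0$, and put $r=e^{-\xi_\infty^2/2}$. Seen from $x$, the nodes converge to a lattice of spacing $2\pi/\xi_\infty$, and (9) controls the tails. By Poisson summation, $u(x)+1$ tends to
$$(1+2\vartheta r)\sum_{l\in\mathbb Z}(\pm1)^lr^{l^2},$$
with the plus sign at a node and the minus sign at a midpoint. The first value exceeds one. For the second, Gauss's identity gives
$$\sum_{l\in\mathbb Z}(-1)^lr^{l^2}=\prod_{l\ge1}\frac{1-r^l}{1+r^l}\le\frac{1-r}{1+r}<\frac1{1+2r}.$$
This proves the claim.

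*Step 3: The phase.* Fix $x\in(0,\Lambda)$, write $\xi=\xi(x)$, and let $S(z)=i\theta(z)-(z-x)^2/2$. On the disc $|z-x|\le5\xi$,
$$\theta'(z)=\xi(1+O(\beta)),\qquad S''(z)=-1+O(\beta).$$
The map $z\mapsto x+i\theta'(z)$ is a contraction of this disc. Its fixed point $z_0=x+i\xi+O(\beta\xi)$ satisfies $S'(z_0)=0$. Thus $S(z_0)=S(x+i\xi)+O(\beta^2\xi^2)$, and Taylor expansion of $\theta$ gives
$$S(z_0)=-\tfrac12\xi^2+i\big(\theta(x)-\tfrac12\xi^2\xi'(x)\big)+O(\beta^2\xi^2).\tag{10}$$

Write $S(z_0)=\log A(x)+i\Phi(x)$. The derivative of $S(z_0)$ in $x$ is $z_0-x$, so $\Phi'=\xi(1+O(\beta))>0$. By (10), $\Phi-\theta=O(\beta\xi^2)$. Hence $\Phi$ extends to an increasing bijection from $[0,\Lambda]$ to $[0,2\pi n]$. Also, uniformly in $x$,
$$\theta(x)-\Phi(x)=\pi m\,(F^3)'(x/\Lambda)+o(m).\tag{11}$$

*Step 4: Points where $\xi\to\infty$.* We claim that
$$u(x)=2A(x)\big(\vartheta-\cos\Phi(x)+o(1)\big).\tag{12}$$
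First take $\vartheta=0$. Choose midpoints $e_-<x<e_+$ at distance $3\xi+o(1)$ from $x$. By (9), the nodes and the Lebesgue mass outside $[e_-,e_+]$ contribute $O(e^{-4\xi^2})$.

Let $\Gamma$ run vertically from $e_-$ to height $\operatorname{Im}z_0$, then horizontally, and then down to $e_+$. Put $\Theta=-e^{i\theta}$. In the enclosed rectangle, $|\Theta|<1$ off the real axis. The function $\Theta/(1-\Theta)$ has residue $i/\xi(y_j)$ at $y_j$, and real part $-\frac12$ elsewhere on the axis. As for the trapezoidal rule [20], the residue theorem gives
$$u(x)=2\operatorname{Re}\int_\Gamma\phi(z-x)\frac{\Theta(z)}{1-\Theta(z)}\,dz+O(e^{-4\xi^2}).$$

On the vertical sides, $\Theta(e_\pm+is)=-\exp(-s\xi(1+O(\beta)))$, which stays away from $1$. These sides contribute $O(e^{-3\xi^2})=o(A)$. On the horizontal side, $\Theta=o(1)$ and
$$S(z_0+s)=S(z_0)-\tfrac12s^2(1+O(\beta)).$$
By dominated convergence, its integral is $-e^{S(z_0)}(1+o(1))$. This proves (12) for $\vartheta=0$, and shows that $\sum_jw_j\phi(x-y_j)\to1$.

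If $m$ is constant, then $A\sim e^{-\xi^2/2}$ by (10). The logarithmic derivative of $e^{-\xi(y)^2/2}$ is $O(\beta\xi_0)=o(1)$ on $[0,\Lambda]$. By (9), the terms containing $\vartheta$ therefore add $(2\vartheta+o(1))A$. This proves (12).

*Step 5: The zeros.* Let $p_k=\Phi^{-1}(\pi k)$ for $0\le k\le2n$. If $\xi(p_k)$ stays bounded, then $p_k$ is within $O(\beta\xi(p_k))=o(1)$ of $\theta^{-1}(\pi k)$. Steps 2 and 4 thus show that eventually $(-1)^ku(p_k)<0$ for all $k$.

Choose a zero $x_k\in(p_{k-1},p_k)$ for each $k$. This defines a Gaussian pair, and (11) gives (8).

If $m\to\infty$ or $\xi(x_k)\to\infty$, then
$$\big|\Phi(x_k)-2\pi\lfloor k/2\rfloor\big|\le(\varepsilon+o(1))m.$$
For $m\to\infty$ this holds because the left side is at most $\pi$. For constant $m$ it follows from (12). Since $\theta(y_J)=2\pi\lfloor k/2\rfloor+\pi m$, equation (11) gives
$$\Big|\theta(x_k)-\theta(y_J)-\pi m\big((F^3)'(x_k/\Lambda)-1\big)\Big|\le(\varepsilon+o(1))m .$$
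Under either hypothesis, $x_k-y_J$ has the asserted sign and has size at least $c\varepsilon m/\xi_0$. This eventually exceeds $a$.

Finally, let $m$ be constant and $\xi(x_k)$ bounded. Then $(F^3)'(x_k/\Lambda)\to0$, so only (ii) is at issue, and $a\to0$. With $l=\lfloor k/2\rfloor$, we have $x_k<p_{2l+1}=y_{l+1}+o(1)$. By Step 2, a zero cannot be within $o(1)$ of this node. Hence $x_k<y_{l+1}-a\le y_J-a$. ∎

Note that $m=o(n)$ in Lemma 5, so (8) locates every $x_k$ to within $o(\Lambda)$.

### B. Model Order Results

We first bound the number of contacts on one side of a cut. Only the data on that side affect the leading term.

**Lemma 6.** *Consider problems (2) and points $b$ such that $K\subset[b-\ell,\infty)$ and at most $T_1$ inputs lie in $(-\infty,b)$. Let $m=2T_1+1$, and assume that $m=o(\ell^2)$ and $a=o(m^{2/3}\ell^{-1/3})$. Then the number $N_1$ of contact points in $(-\infty,b)$ satisfies*
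$$N_1\le(c_0+o(1))\,m^{1/3}\ell^{4/3}+T .$$

*Proof:* Fix a small $\varepsilon>0$. Modifying $((1+2\varepsilon)s)^{1/3}$ near the endpoints and approximating gives a profile with
$$(F^3)'\ge1+\varepsilon\ \text{ on }[\varepsilon,1-\varepsilon],\qquad\int_0^1F\le\tfrac34(1+\varepsilon).$$
Let $(\bar Y,\bar X)$, of size $\bar n$, be the pair from Lemma 5 with $\Lambda=\ell/(1-3\varepsilon)$. By (7), it suffices to prove $N_1\le\bar n+T+1$. Suppose this fails.

*A pair from the solution.* List all contact points as $c_1<\dots<c_N$. The function $f^*-h$ vanishes on
$$X=(c_1,c_2,c_2,\dots,c_{N-1},c_{N-1},c_N),\qquad x_k=c_{\lfloor k/2\rfloor+1}.$$
Let $\omega_b\ge0$ be the negative part of $\omega$ on $[b,\infty)$. Let $(Y,X)$ be the Gaussian pair of size $N-1$ for $\rho=q\,dy+\omega_b$. Lemma 2 applies to $\omega+\omega_b$, whose negative atoms are all inputs to the left of $b$.

By (5), at most $j+T$ contact points lie strictly below $y_j$. Since $N_1>\bar n+1+T$, this forces $y_{\bar n+1}<b$. By (4), $c_{j-T_1}\le y_j$ for $T_1<j\le\bar n$. Therefore
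$$x_k\le y_{J_m(k)}\qquad\text{whenever }J_m(k)\le\bar n.\tag{13}$$

*A truncated barrier.* Let $s$ be the least integer with $\bar x_{2s+1}\ge\varepsilon\Lambda$. Then $\bar x_{2s+1}=(\varepsilon+o(1))\Lambda$. Put $\tilde n=\bar n-s$ and $\tilde x_k=\bar x_{k+2s}$, and let $(\tilde Y,\tilde X)$ be the Gaussian pair for Lebesgue measure. Applying (5) to the rule with nodes $\bar Y$ gives $\tilde y_j\le\bar y_{j+s}$.

*Sliding.* Let $\delta=\max_{k\le2\tilde n}(x_k-\tilde x_k)$, attained at $k$. Since $y_{\tilde n+1}<b$, Lemma 4 gives
$$y_j\le\bar y_{j+s}+\delta+a\qquad(j\le\tilde n).$$
Suppose that $\tilde x_k\le(1-\varepsilon)\Lambda$. Then $J_m(k)\le\tilde n$ by (8). From (13) and Lemma 5(i),
$$x_k\le\bar y_{J_m(k+2s)}+\delta+a<\bar x_{k+2s}+\delta=x_k,$$
which is impossible. So $\tilde x_k>(1-\varepsilon)\Lambda$. The choice of $k$ now gives
$$x_k-x_1\ge\tilde x_k-\tilde x_1\ge(1-2\varepsilon-o(1))\Lambda>\ell .$$
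But $b-\ell\le x_1\le x_k\le c_{\bar n+1}<b$, a contradiction. ∎

For the converse, we construct a quadrature whose nodes are its own zeros, apart from $T$ outer nodes that serve as data. Observe that $\tau_T$ in (1) is the largest harmonic mean of two positive odd integers with sum at most $2T+2$.

**Lemma 7.** *Let $T+1=o(L^2)$ and $a=o((T+1)^{2/3}L^{-1/3})$. Fix $\eta\in(0,1)$, and put*
$$N=\big\lfloor(1-\eta)c_0(\tau_T/2)^{1/3}L^{4/3}\big\rfloor .$$
*Eventually, for every $\lambda>0$, some problem (2) with obstacle $h$, squared loss and $I=0$ has model order $N+T$. Its window and its $T$ inputs lie in one interval of length $L$.*

*Proof:* Let $T_1=\lfloor T/2\rfloor$, $T_2=T-T_1$ and $m_i=2T_i+1$. Then $1/m_1+1/m_2=2/\tau_T$. Put $n=N+T$.

*A fixed point.* For $-L\le c_1\le\dots\le c_N\le L$, form the sorted list $X$ that contains $c_1$ and $c_N$ once, every other $c_i$ twice, and $2T+2$ further copies of $0$. It has $2n$ entries. Let $Y$ be its Gaussian nodes for $q\,dy$. Map $(c_i)_i$ to $(y_{T_1+i})_i$, with each coordinate clipped to $[-L,L]$. By Lemma 1 and Brouwer's theorem, this map has a fixed point, which we use from now on.

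Let $N_1$ and $N_2$ count the negative and the positive $c_i$. If $x_k<0$, then $k\le2N_1$ and
$$x_k=c_{\lfloor k/2\rfloor+1}\ge y_{J_{m_1}(k)},\tag{14}$$
because clipping can only increase a negative number.

*The extent of the nodes.* Fix $\varepsilon$ much smaller than $\eta$. There is a profile with
$$(F^3)'\le1-\varepsilon\ \text{ on }[0,1-\varepsilon],\qquad\int_0^{1-2\varepsilon}F\ge\tfrac34(1-4\varepsilon),\qquad\int_0^1F\ge\frac1\varepsilon .$$
Indeed, the cube of $(1-2\varepsilon)^{1/3}s(s+s_0)^{-2/3}$ has derivative at most $1-2\varepsilon$. Use this function on $[0,1-\varepsilon]$ with small $s_0>0$, continue it by a tall bump, and approximate.

Define $\Lambda_i\asymp L$ by
$$(1-5\varepsilon)\,c_0m_i^{1/3}\Lambda_i^{4/3}=N_i+\varepsilon N .$$
Let $(\bar Y,\bar X)$ be the pair from Lemma 5 for $m_1$ and $\Lambda_1$. Its size is at least $n$, by (7) and $T=o(N)$. By (8), $\bar x_k\le(1-\varepsilon)\Lambda_1$ for $k\le2N_1$.

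Let $\delta=\max_{k\le2n}(\bar x_k-x_k)$, attained at $k$. Lemma 4, now with the barrier as the larger pair, gives $\bar y_j\le y_j+\delta+a$ for $j\le n$. If $x_k<0$, then Lemma 5(ii) and (14) give, with $J=J_{m_1}(k)$,
$$\bar x_k<\bar y_J-a\le y_J+\delta\le x_k+\delta=\bar x_k .$$
So $x_k\ge0$ and $\delta\le\Lambda_1$. It follows that $y_j\ge-\Lambda_1-a$ for all $j$. By reflection, $y_j\le\Lambda_2+a$.

Since $N_1+N_2\le N$, Hölder's inequality yields
$$\Lambda_1+\Lambda_2\le\Big(\frac{(1+2\varepsilon)N}{(1-5\varepsilon)c_0}\Big)^{3/4}\Big(\frac2{\tau_T}\Big)^{1/4}\le\Big(\frac{(1+2\varepsilon)(1-\eta)}{1-5\varepsilon}\Big)^{3/4}L .$$
As $a=o(L)$, all nodes lie in an interval of length less than $L$ that contains $0$. No clipping occurs, so $c_i=y_{T_1+i}$ for every $i$.

*The learning problem.* Let $\mu$ be the Gaussian rule, $f=\phi*\mu$, and $K=[c_1,c_N]$. By (Z2), $X$ is the complete list of zeros of $f-h$. This function is negative near infinity, and only $c_1$ and $c_N$ have odd multiplicity. Hence $f\ge h$ on $K$, with equality at every $c_i$.

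Call the other $T$ nodes $t_i$, and set
$$v_i=f(t_i)+\tfrac12\lambda T\mu(\{t_i\}).$$
For the loss of Example 1 (zero if $T=0$), the gradient of the regularized objective at $f$ is $\lambda\sum_i\mu(\{c_i\})\phi(\cdot-c_i)$. This is a nonnegative combination of the gradients of active constraints. By convexity, $f=f^*$. ∎

**Theorem 2.** *Under Assumptions 1 and 2, if $T+1=o(L^2)$ and $a=o((T+1)^{2/3}L^{-1/3})$, then*
$$M^*(T,L,h)=(1+o(1))\,\frac{3}{8\pi}(3\pi\tau_T)^{1/3}L^{4/3}.$$
*The number $T$ may be fixed or may grow with $L$. The same asymptotic value holds when (2) is restricted to kernel ridge regression with any prescribed $\lambda$.*

*Proof:* The stated main term equals $c_0H^{1/3}L$, where $H=\tau_TL/2$. Lemma 7 gives the lower bound.

For the upper bound, translate the problem so that $K\subset[0,L]$. Define
$$m_-(x)=2\#\{i:t_i<x\}+1,\qquad m_+(x)=2\#\{i:t_i>x\}+1 .$$
Let $b$ be the largest $x\in[0,L]$ with $x\,m_-(x)\le H$. It exists because $m_-$ is nondecreasing and left-continuous.

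We claim that $(L-b)\,m_+(b)\le H$. This is clear if $b=L$. Otherwise $b\,m'\ge H$, where $m'=2\#\{i:t_i\le b\}+1$. The odd integers $m'$ and $m_+(b)$ sum to at most $2T+2$, so
$$\frac H{m'}+\frac H{m_+(b)}\ge\frac{2H}{\tau_T}=L .$$
The claim follows.

Apply Lemma 6 to the left of $b$, and its reflection to the right. To meet its hypotheses, first increase each length to at least $\varepsilon L$, and each bound on the number of inputs to at least $\lfloor\varepsilon T\rfloor$. This changes the main terms by $O(\varepsilon^{1/3}H^{1/3}L)$. Since $T+1=o(H^{1/3}L)$, Theorem 1 bounds the model order by
$$c_0\Big[\big(b\,m_-(b)\big)^{1/3}b+\big((L-b)\,m_+(b)\big)^{1/3}(L-b)\Big]+\big(O(\varepsilon^{1/3})+o(1)\big)H^{1/3}L .$$
The bracket is at most $H^{1/3}L$. Letting $\varepsilon\to0$ completes the proof. ∎

The condition on $a$ holds in Examples 1 and 2. The shape and height of such obstacles therefore have no effect on the leading constant. Because Theorem 2 holds along arbitrary sequences, it also gives a bound for all parameter values.

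**Corollary 1.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2,*
$$M^*(T,L,h)\le C\big(1+T+(T+1)^{1/3}L^{4/3}+a^2+a^{1/2}L^{3/2}\big).\tag{15}$$
*For a constant obstacle $h>0$, and all $T\ge0$ and $L>0$,*
$$M^*(T,L,h)\asymp1+T+(T+1)^{1/3}L^{4/3},\tag{16}$$
*with absolute implied constants.*

*Proof:* By Theorem 2, there is an absolute $\varepsilon_0>0$ such that
$$\tfrac15(T+1)^{1/3}L^{4/3}\le M^*\le(T+1)^{1/3}L^{4/3}\tag{17}$$
whenever $T+1\le\varepsilon_0L^2$ and $a\le\varepsilon_0(T+1)^{2/3}L^{-1/3}$. Otherwise a sequence of counterexamples would contradict the theorem.

For general parameters, put
$$L'=\max\{L,\ C_1\sqrt{T+1},\ C_1a\},\qquad T'+1=\max\{T+1,\ \lceil(a/\varepsilon_0)^{3/2}L'^{1/2}\rceil\}.$$
For a large absolute $C_1$, the pair $(T',L')$ satisfies both conditions. Since $M^*$ is nondecreasing in $T$ and $L$,
$$M^*\le C\big((T+1)^{1/3}L'^{4/3}+a^{1/2}L'^{3/2}\big).$$
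The mixed terms $(T+1)^{1/3}a^{4/3}$ and $a^{1/2}(T+1)^{3/4}$ are each at most $T+1+a^2$. This proves (15).

For the lower bound in (16), use (17) when $T+1\le\varepsilon_0L^2$. Otherwise it suffices to show $M^*\ge\max(1,T)$. The zero function is infeasible. A sum of $T\ge1$ distinct kernels with large positive weights exceeds $h$ on $K$, and solves a ridge problem with labels chosen as in Lemma 7. ∎

## V. Limits of the Result

Three variations of (2) show which features of the setting matter.

*A nonpositive floor is cheap.* Let $h\equiv c\le0$. Stationarity still gives $f^*-c=\phi*(\omega+|c|\,dy)$. The negative part of this measure has at most $T$ atoms. By (Z2), either $f^*=0$ or $f^*-c$ has at most $2T$ zeros. The model order is then at most $2T+1$, for every $L$. The factor $L^{4/3}$ thus appears exactly when the floor excludes the zero function.

*A corridor admits no uniform bound.* Fix $K$ of positive length. Minimize the norm subject to $1\le f\le4$ on $K$, $f(t_1)\le2$ and $f(t_2)\ge3$, for distinct $t_1,t_2\in K$. Strict feasibility holds because $\mathcal H$ is dense in $C(K)$. By stationarity, all centers of the solution lie in $K$.

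For each $M$, compactness of $K^M$ and the divided-difference basis give
$$\|g'\|_{C(K)}\le C(M,K)\,\|g\|_{C(K)}\qquad(g\in E_X,\ X\in K^M).$$
The solution is bounded by $4$ on $K$, and its derivative reaches $1/|t_1-t_2|$ in absolute value. Its model order therefore tends to infinity as $t_2\to t_1$, although $T=2$ and $K$ is fixed.

*Planar inputs need not admit a finite expansion.* Minimize the Gaussian RKHS norm on $\mathbb R^2$ subject to $f\ge1$ on a disc. The solution and its representing measure are unique, and hence invariant under rotation. The measure cannot be concentrated at the center, since contact there would force $f<1$ elsewhere. Its support therefore contains a circle.

## VI. Conclusion

For Gaussian kernels on the line, the Representer Theorem extends to a one-sided obstacle constraint imposed at every point of a window. The worst-case model order for a flat obstacle is $\Theta(1+T+(T+1)^{1/3}L^{4/3})$, and (1) gives the leading constant for all slowly varying obstacles when $T+1=o(L^2)$. These statements concern exact solutions in the worst case. Approximate solutions, such as the compressed iterates of [1], may need fewer terms. We have not determined the constant when $T$ is comparable to $L^2$, nor whether the dependence on $a$ in (15) is sharp.
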